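# On-line portfolio selection by linear learning without restarts: what the choice of coefficient is worth

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Unknown horizon; Regret lower bound; Universal portfolio

**Abstract.** The algorithm LF(δ) of Zhang, Zhang, Yang and Xu multiplies each portfolio weight by a coefficient chosen freely from an interval. Its guarantees require a known horizon or periodic restarts, and they are the same for every choice of coefficient. We determine what the update can achieve with an unknown horizon and no restarts. Our strategies are deterministic, the number of stocks is a fixed $N\ge5$, and the normalized price relatives lie in a known range $[r,1]$, $0<r<1$. If the learning rate is chosen before each day and may be arbitrarily large, the optimal regret against the best constant rebalanced portfolio has order $\sqrt{T\ln T}$. It is attained by an algorithm that uses the interval to erase old weights. If instead each day's coefficients are given by a function, fixed before that day, of the portfolio's return and the stock's own return, the optimal order is $T/\ln^2T$. This holds even when the function depends on the whole past and leaves the interval. Both lower bounds hold for infinitely many horizons $T$.

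## 1. Introduction

Cover [1] showed that an investor can match the growth rate of the best constant rebalanced portfolio (BCRP) without any statistical model of the market. Helmbold et al. [2] obtained a weaker guarantee from the much cheaper multiplicative update EG(η). Zhang et al. [3] enlarged this update to a class LF(δ), in which the coefficient multiplying a weight may be any point of an interval whose left endpoint is the EG coefficient. They proved the bound of [2] for every member of the class. In their experiments the left, middle and right points gave almost identical wealth.

Two questions remain. First, is the freedom to choose within the interval ever useful? Second, can the update be universal by itself? The learning rate in [3, Theorem 4.1(ii)] depends on the horizon $T$. The horizon-free algorithm in [3, Theorem 4.3] repeatedly resets the portfolio to the uniform vector, and a reset is not a step of the update.

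We show that the two questions are linked. For deterministic strategies, a fixed number $N\ge5$ of stocks and price relatives in $[r,1]$, the results are summarized in Table 1. There $\Theta(f)$ means that one strategy has regret $O(f(T))$ and none has regret $o(f(T))$.

**Table 1.** Regret after $T$ days. Learning rates and formulas are fixed before the day's prices are seen.

| Coefficients | Horizon and restarts | Regret | Source |
|---|---|---|---|
| Any point of the interval | Known horizon, or restarts | $O(\sqrt T)$ | [2,3] |
| Best choice in the interval, rates of any size | Unknown horizon, no restarts | $\Theta(\sqrt{T\ln T})$ | Theorems 4.3, 4.4 |
| Best formula in the portfolio's and the stock's return | Unknown horizon, no restarts | $\Theta(T/\ln^2T)$ | Theorems 4.5, 4.6 |

The last row covers EG and the three choices tested in [3], under every rule that sets the learning rate from past prices. Choosing within the interval stock by stock therefore lowers the regret from almost linear to almost $\sqrt T$. It cannot quite replace restarts, since a factor $\sqrt{\ln T}$ is unavoidable.

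Section 2 gives the notation and reviews earlier work. Section 3 describes the new algorithm, and Section 4 proves the four bounds. Section 5 works through a small example, and Section 6 concludes.

## 2. Formal notations and literature review

Fix $N\ge2$ and $0<r<1$. As in [3], the vector $\mathbf x^t$ of price relatives on day $t$ satisfies $r\le x_i^t\le1$ and $\max_i x_i^t=1$. The investor starts from the uniform portfolio $\mathbf w^1$, earns the factor $p_t=\mathbf w^t\cdot\mathbf x^t$, and updates by

$$w_i^{t+1}=w_i^tc_i^t/Z_t,\qquad Z_t=\sum_jw_j^tc_j^t .$$

The regret against a portfolio $\mathbf u$ is $\sum_{t\le T}\ln(\mathbf u\cdot\mathbf x^t/p_t)$. Let $R_T$ be its supremum over all $\mathbf u$ and all price sequences. A day with all price relatives equal to 1 adds no regret, so $R_T$ is nondecreasing. We consider two classes of deterministic strategies, neither of which is told $T$.

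An **interval strategy** chooses $\delta_t>0$ from $\mathbf x^1,\dots,\mathbf x^{t-1}$. After seeing $\mathbf x^t$, it chooses for each stock

$$c_i^t\in\Big[e^{\delta_tx_i^t/p_t},\ 1+\big(e^{\delta_t/p_t}-1\big)x_i^t\Big].\tag{1}$$

With a constant rate this is LF(δ).

A **formula strategy** chooses a function $f_t:(0,1]^2\to(0,\infty)$ from $\mathbf x^1,\dots,\mathbf x^{t-1}$ and uses $c_i^t=f_t(p_t,x_i^t)$. The function need not be continuous or monotone, and it need not satisfy (1).

For an interval strategy, put $a=\delta_t/p_t$ and call $z_i=a-\ln c_i^t$ the *drop* of stock $i$. Then $w_i^{t+1}\propto w_i^te^{-z_i}$, and (1) becomes

$$-\ln\big(1-(1-x_i)(1-e^{-a})\big)\le z_i\le a(1-x_i).$$

Since $1-e^{-a}\ge a/(1+a)$, every admissible drop satisfies

$$\frac a{1+a}(1-x_i)\le z_i\le a(1-x_i).\tag{2}$$

Conversely, since $p_t\le1$, a drop is admissible whenever

$$-\ln x_i\le z_i\le\delta_t(1-x_i).\tag{3}$$

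A stock with $x_i=1$ always has drop zero. Hence no learning rate, however large, guarantees a reset in one day.

Intervals between an exponential and its chord go back to Littlestone and Warmuth [4] and Cesa-Bianchi et al. [5]. Tsai et al. [6] improved the $T^{3/4}$ bound for smoothed EG in unrestricted markets to $T^{2/3}$, with parameters tuned to the horizon. Logarithmic regret is possible with other kinds of update [1,7,8]. Our lower bounds concern only the two classes above.

The closest earlier work is that of Orabona and Pál [9], who showed that mirror descent with the usual rate $1/\sqrt t$ can have linear regret. Known remedies change the update. Fang et al. [10] pull the iterate toward its starting point, and the on-line version of Soft-Bayes [11] mixes in the prior. We keep the update and optimize over all the decisions that it permits.

Our markets combine two known devices. One depresses a weight before making its stock profitable, in the spirit of [9]. The other alternates two stocks to penalize large steps [12,13]. We also use greedy vector balancing [14].

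## 3. On-line portfolio selection algorithm SLF

When the learning rate is large, (3) lets us lower the weight of any stock that is not the best of the day. The algorithm SLF (sweeping LF) waits for this opportunity for each stock in turn. Waiting is cheap, because the stocks not yet treated hold much of the weight and are nearly the best on every day.

**The steps of a sweep**, starting from a portfolio $\mathbf w$:

- *Initialization.* Set $h_i=\ln(w_i/\min_jw_j)$. All stocks are unmarked.
- *Learning rate.* On the $n$th day of the sweep, put $\epsilon_n=r/(2n^2)$ and use $\delta=1/r+\max_ih_i/\epsilon_n$.
- *Coefficients.* An unmarked stock with $1-x_i\ge\epsilon_n$ gets the drop $h_i-\ln x_i$ and becomes marked. Every other stock gets the drop $-\ln x_i$.
- *Termination.* Stop when all stocks are marked.

These drops satisfy (3), because $-\ln x\le(1-x)/r$ on $[r,1]$. Write $\lambda_i$ for the sum of $-\ln x_i$ over the sweep. A completed sweep leaves weights proportional to $e^{-\lambda_i}$, whatever $\mathbf w$ was.

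The market can still depress a weight during the sweep. To do so, however, it must impose real losses on that stock. We repeat the sweep until these losses pay for the remaining imbalance.

**The steps of SLF.** For $k=1,2,\dots$, put $\theta_k=\sqrt{k/2^k}$ and run the following stage.

- *Sweeping phase.* Set $L_i=0$ for all $i$ and perform a sweep. The sweep *passes* if
$$\lambda_i\le1+r\theta_kL_i\quad\text{for all }i.\tag{4}$$
If it fails, add $\lambda_i$ to $L_i$ for every $i$ and sweep again.
- *Learning phase.* Once a sweep passes, run LF($\theta_k$) from the current portfolio for $N^22^k$ days, with any coefficients in (1).

SLF is an interval strategy that uses $O(N)$ arithmetic operations per day. A sweeping phase may last forever, and the analysis covers that case.

## 4. Competitive analysis of linear learning without restarts

Symbols introduced inside a proof are local to it.

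### 4.1. The upper bound for interval strategies

Let $d(\mathbf u,\mathbf w)=\sum_iu_i\ln(u_i/w_i)$. The first lemma is the one-day estimate of [2,3].

**Lemma 4.1.** *For every interval strategy and every portfolio $\mathbf u$,*

$$\delta_t\Big(\frac{\mathbf u\cdot\mathbf x^t}{p_t}-1\Big)\le d(\mathbf u,\mathbf w^t)-d(\mathbf u,\mathbf w^{t+1})+\frac{\delta_t^2}{8r^2}.$$

**Proof.** The difference of relative entropies equals $\sum_iu_i\ln c_i^t-\ln Z_t$. By the left endpoint of (1), the sum is at least $\delta_t\mathbf u\cdot\mathbf x^t/p_t$. The right endpoint and Hoeffding's lemma give $\ln Z_t\le\ln(1+(e^{\delta_t/p_t}-1)p_t)\le\delta_t+\delta_t^2/(8p_t^2)$. □

**Lemma 4.2.** *Over any initial segment of a sweep, $\sum_t-\ln p_t\le B:=N(2+\ln(1/r))$.*

**Proof.** Cut the segment into blocks after each day on which a stock is marked. Let $U$ be the set of unmarked stocks at the start of a block, and let $j=|U|\ge1$. Different blocks have different values of $j$.

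Let $\lambda_i'$ be the part of $\lambda_i$ accumulated before the block. The weights at its start are $e^{h_i-\lambda_i'}/Z$ on $U$ and $e^{-\lambda_i'}/Z$ elsewhere, where

$$Z\le\sum_{i\in U}e^{h_i}+N-j\le\frac Nj\sum_{i\in U}e^{h_i}.$$

Within the block the strategy buys and holds. For $i\in U$, the sum of $-\ln x_i$ from the start of the sweep up to, but excluding, the last day of the block is at most $\sum_n\epsilon_n/r<1$. On that last day $x_i\ge r$. The wealth factor of the block is therefore at least

$$\frac r{eZ}\sum_{i\in U}e^{h_i}\ge\frac{rj}{eN}.$$

Take logarithms, sum over the blocks, and use $N^N/N!\le e^N$. □

**Theorem 4.3.** *There is a constant $C_r$, depending only on $r$, such that SLF satisfies $R_T\le C_rN\sqrt{T\ln T}$ for all $N\ge2$ and $T\ge N^4$.*

**Proof.** Fix $\mathbf u$ and consider the part of stage $k$ that lies in the first $T$ days. Write $\theta=\theta_k\le1$.

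If (4) fails for stock $i$, then

$$1+r\theta(L_i+\lambda_i)>(1+r\theta)(1+r\theta L_i).$$

So each failed sweep multiplies $\prod_i(1+r\theta L_i)$ by at least $1+r\theta$. This product starts at 1. It never exceeds $(1+T)^N$, since $L_i\le T\ln(1/r)$. Hence the stage has at most $M=1+2N\ln(1+T)/(r\theta)$ sweeps, including a passing or unfinished one.

On every day, $\ln(\mathbf u\cdot\mathbf x)\le-\sum_iu_i(1-x_i)\le r\sum_iu_i\ln x_i$. By Lemma 4.2, the regret of the sweeping phase is at most

$$BM-r\sum_iu_iL_i.\tag{5}$$

If the learning phase is reached, it starts with $w_i\ge e^{-\lambda_i}/N$. Then (4) gives $d(\mathbf u,\mathbf w)\le1+\ln N+r\theta\sum_iu_iL_i$. By Lemma 4.1 and $\ln y\le y-1$, the regret of the learning phase is at most

$$\frac{1+\ln N}\theta+r\sum_iu_iL_i+\frac{\theta N^22^k}{8r^2}.\tag{6}$$

The terms containing $L_i$ cancel between (5) and (6). Thus stage $k$ contributes at most a constant depending on $r$ times

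$$N^22^{k/2}\big(\sqrt k+(\ln T)/\sqrt k\big).$$

Every stage begun by day $T$ has $k\le k^*=\lfloor\log_2(2T/N^2)\rfloor$. The sum of the displayed quantities over $k\le k^*$ is at most an absolute constant times its last term. Finally, $T\ge N^4$ gives $\frac12\log_2T\le k^*\le\log_2T$, and the bound follows. □

### 4.2. The lower bound for interval strategies

The logarithm in Theorem 4.3 arises because the market can defeat many sweeps with slowly growing losses. We now show that no interval strategy avoids this cost.

**Theorem 4.4.** *Let $N\ge5$. There are $c>0$ and $T_0$, depending only on $r$, such that for every interval strategy and every $T\ge T_0$,*

$$R_{\lfloor\sqrt T\rfloor}>T^{1/3}\qquad\text{or}\qquad R_T>c\sqrt{T\ln T}.$$

*In particular, $R_T>c\sqrt{T\ln T}$ for infinitely many $T$.*

**Proof.** Put

$$s=\tfrac13\min\{1-r,\tfrac12\},\quad K=\frac{45}{s^2},\quad c=\sqrt{\frac s{4500K^3}},\quad R=c\sqrt{T\ln T},\quad\theta=\frac{2KR}T.$$

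Throughout, $T$ is large in terms of $r$. In particular, $\sqrt T\le R\le\sqrt T\ln T$ and $9K\theta\le s/4$. Suppose that $R_{\lfloor\sqrt T\rfloor}\le T^{1/3}$ and $R_T\le R$.

We construct $T$ days with price relatives in $[1-3s,1]$. Stocks beyond the fifth always receive $1-3s$. Let $\mathbf q$ be the weights of stocks $1,\dots,5$, normalized to sum to 1. Then $\frac12\le p\le\mathbf q\cdot\mathbf x$, and (2) gives

$$\tfrac12\min\{\delta,1\}(1-x_i)\le z_i\le2\delta(1-x_i).\tag{7}$$

*Opening.* Give $1-s$ to stock 5 and 1 to stocks $1,\dots,4$. Each day adds at least $sq_5$ to the regret against stock 1. Hence $q_5\le2T^{-1/6}/s$ on one of the first $\lfloor\sqrt T\rfloor$ days. End the opening just before that day. Stocks $1,\dots,4$ still have equal weights, so

$$\ln(w_3/w_5)\ge\tfrac17\ln T.\tag{8}$$

*Main phase.* Each morning rank stocks 3, 4, 5 by weight as top, middle and bottom, breaking all ties by index. Put

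$$\Delta=\ln\frac{w_{\rm top}}{w_{\rm bot}},\quad\Gamma=\ln\frac{w_{\rm mid}}{w_{\rm bot}},\quad b=\frac{|w_1-w_2|}{w_1+w_2},\quad g=1-\frac{s(1+b)}2.$$

The strategy's rate $\delta$ is determined by the past, so the market may use it. It chooses prices from Table 2, where

$$\tau=\tfrac1{12}\ln T+\theta\big(9K(m+R)-j\big)$$

and $j$ and $m$ are the numbers of cheap and waiting days so far.

**Table 2.** Price relatives in the main phase.

| Day | Condition | Heavier of 1, 2 | Lighter of 1, 2 | Top | Middle | Bottom |
|---|---|---|---|---|---|---|
| Cheap | $\delta\le\theta$ | $1-s$ | $1-s$ | $1-s$ | $1-s$ | $1$ |
| Moderate | $\theta<\delta\le1$ | $1-s$ | $1$ | $g$ | $g$ | $g-2s\delta$ |
| Waiting | $\delta>1,\ \Gamma<\tau$ | $1$ | $1$ | $1$ | $1$ | $1-s$ |
| Striking | $\delta>1,\ \Gamma\ge\tau$ | $1-s$ | $1$ | $1-3s$ | $1$ | $1$ |

*Step 1: $\Delta\ge\tau$ at all times.* Initially $\tau=(\frac1{12}+18K^2c^2)\ln T\le\frac17\ln T$, so (8) applies. Each kind of day preserves the inequality.

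- On a cheap day all drops of stocks $1,\dots,5$ lie in $[0,\theta]$. Thus $\Delta$ and $\Gamma$ fall by at most $\theta$, while $\tau$ falls by $\theta$.
- On a moderate day $2s\delta\ge a(1-g)$, where $a=\delta/p$. By (2), the bottom stock drops by at least $a(1-g)$ and the other two drop by at most that amount. Neither $\Delta$ nor $\Gamma$ falls.
- On a waiting day $\Delta$ and $\Gamma$ rise by at least $s/2$, while $\tau$ rises by at most $s/4$.
- On a striking day the middle and bottom stocks have drop zero. The new $\Delta$ is therefore at least the old $\Gamma$, which is at least $\tau$.

Let $S$ be the sum of $\min\{\delta,1\}$ over the moderate and striking days so far. We prove by induction on the day that

$$S\le KR,\qquad j\le9K(m+R),\qquad m\le T^{0.55}.\tag{9}$$

These inequalities hold initially. Suppose they held after all earlier days. Then the current $j$ is at most $T^{7/12}$. By Step 1, every cheap day so far had $q_{\rm bot}\le e^{-\tau}\le T^{-1/12}$.

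*Step 2: the bound on $S$.* Compare with equal weights on stocks 1 and 2. Opening and waiting days contribute nonnegative regret. A cheap day contributes at least $-q_{\rm bot}$, so the cheap days together contribute at least $-\sqrt T\ge-R$.

On moderate and striking days $p\le g$. For a striking day, this holds because the top stock has at least a third of the weight of stocks 3, 4, 5. Each such day therefore contributes at least $\ln((1-s/2)/g)\ge sb/2$. Summing over these days gives $\sum b\le4R/s$.

Write $b=\tanh(|\rho|/2)$ with $\rho=\ln(w_1/w_2)$, and let $b^+$ be the value of $b$ after the day. On a moderate or striking day, $\rho$ changes by at least $\frac s2\min\{\delta,1\}$ in absolute value, by (7). Since $\tanh$ is subadditive on $[0,\infty)$,

$$b+b^+\ge\tanh\big(\tfrac s4\min\{\delta,1\}\big)\ge\tfrac s5\min\{\delta,1\}.$$

Waiting days leave $\rho$ unchanged, and cheap days change it by at most $\theta$. Hence $\sum b^+\le\sum b+\theta j+1\le\sum b+R$, with sums over moderate and striking days. It follows that $S\le\frac5s(8R/s+R)\le KR$.

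*Step 3: the bound on $j$.* Compare with equal weights on stocks 3, 4, 5. A cheap day contributes at least $s(\frac13-q_{\rm bot})\ge s/4$. An opening, waiting or striking day contributes at least $\ln(1-s)\ge-2s$. A moderate day contributes at least $\ln(1-2s\delta/(3g))\ge-2s\delta$. Therefore

$$sj/4\le R+2s(\sqrt T+m+S),$$

which gives $j\le9K(m+R)$.

*Step 4: the bound on $m$.* There are at most $S\le KR$ striking days. They divide the main phase into at most $2KR$ stretches. Within a stretch, Step 1 shows that $\tau-\Gamma$ never rises and falls by at least $s/4$ on each waiting day. It is positive before each waiting day, and $\Gamma\ge0$. So a stretch contains at most $1+4\tau/s$ waiting days, where $\tau$ is taken at its start.

Put $Y=m+\sqrt T\ln T$. Then $Y\ge m+R$ and $\theta Y\ge\ln T$, so $1+4\tau/s\le45K\theta Y/s$. Each stretch thus multiplies $Y$ by at most $1+45K\theta/s$. Consequently

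$$m\le Y\le\sqrt T\ln T\cdot\exp(90K^2\theta R/s)=T^{0.54}\ln T\le T^{0.55}.$$

This completes the proof of (9).

Now count the days. At most $S/\theta\le T/2$ are moderate or striking. The remaining days number at most $\sqrt T+T^{7/12}+T^{0.55}<T/2$. This contradicts the construction of $T$ days.

For the last assertion, if the first alternative holds for infinitely many $T$, then $R_n>n^{2/3}$ for infinitely many $n$. Otherwise the second holds for all large $T$. □

### 4.3. Formula strategies

A sweep can give very different coefficients to two stocks with the same return. A formula strategy cannot, and its regret is much larger.

**Theorem 4.5.** *Let $N\ge5$. Every formula strategy has $R_T>10^{-3}\,T/\ln^2T$ for infinitely many $T$.*

**Proof.** Suppose that $R_T\le cT/\ln^2T$ for all large $T$, with $c=10^{-3}$. Put

$$\mu=\ln\frac2{1+r},\qquad s=\min\Big\{\frac16,\frac\mu4,\frac{1-r}2\Big\},\qquad\sigma=\frac s{4(1-s)}\le\frac1{20}.$$

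*Step 1: reducing the formula to one number.* Let $W=w_1+\dots+w_4$ and $q_i=w_i/W$ for $i\le4$. If $W>\frac12$, the day is *idle*: stocks $1,\dots,4$ receive $r$ and the others receive 1. This leaves $\mathbf q$ unchanged.

Otherwise the day is a *round*. We choose signs $\xi_1,\dots,\xi_4$ and put $x_i=1-s(1-\xi_i)/2$. The heavier of stocks 1 and 2 gets sign $-1$, and the other gets $+1$. All stocks beyond the fourth receive

$$y=\frac{1-s-W\sum_{i\le4}q_ix_i}{1-W}\in[1-2s,1-s].$$

This makes $p=1-s$ whatever the signs are. Thus $q_i$ is updated in proportion to $q_ie^{\eta\xi_i}$, where

$$\eta=\tfrac12\ln\frac{f_t(1-s,1)}{f_t(1-s,1-s)}$$

is known before $\xi_3$ and $\xi_4$ are chosen.

Against stock 5, an idle day contributes regret at least $\mu$ and a round at least $-2s\ge-\mu/2$. Since $R_T=o(T)$, there is an $n_*$, independent of the signs, such that round $n$ occurs by day $2n$ for every $n\ge n_*$.

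*Step 2: a constraint on the rounds.* Put $b=|q_1-q_2|$ and $\ell=q_3+q_4$. For $j\in\{3,4\}$, let $G_j$ be the sum of the signs $\xi_j$ so far, and let $D_j=\ln(\sqrt{q_1q_2}/q_j)$. A round changes $D_j$ by $-\eta\xi_j$, and $q_j\le e^{-D_j}/2$.

Compare with the portfolio that holds $\frac12$ in stock 5, $\frac\nu2$ in stock $j$, and $\frac{1-\nu}4$ in each of stocks 1 and 2. On an idle day it earns at least $p$. In a round $W\le\frac12$ gives $p\le\frac12(y+\sum_{i\le4}q_ix_i)$, so it earns at least

$$p\,\big[1+\sigma(\nu\xi_j+b-q_3\xi_3-q_4\xi_4)\big].\tag{10}$$

Take $\sigma\nu=\tanh\alpha$ with $0\le\alpha\le\sigma$. We have $\ln(1+\xi_j\tanh\alpha)\ge\alpha\xi_j-\alpha^2/2$, and the slope of $\ln$ lies in $[\frac12,2]$ on the relevant range. Hence after $n\ge n_*$ rounds,

$$\alpha G_j-\frac{\alpha^2n}2+\frac\sigma2\sum b-2\sigma\sum\ell\le\frac{2cn}{\ln^2n}.\tag{11}$$

*Step 3: opening.* Put $\epsilon=\sigma/4$ and begin with $\xi_3=\xi_4=-1$. If this continued forever, (10) with $\nu=0$ would give $\sum(b+\ell)=o(n)$. The common value $D=D_3=D_4$ is large whenever $b+\ell$ is small. We can therefore stop after an arbitrarily large number $n_0\ge n_*$ of rounds with

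$$\sum\ell\le\epsilon^2n_0/2,\qquad\sum_{k\ge0}4\cdot5^ke^{-\epsilon D2^k/20}\le\epsilon^2/2.\tag{12}$$

Require also $\epsilon^2n_0\ge2000$ and $0.32/\ln n_0\le\epsilon$. Keeping this value of $D$, define

$$n_k=5^kn_0,\quad\beta_k=\frac{0.32}{\ln n_k}+\frac\epsilon{2^k},\quad\Lambda_k=\beta_kn_k,\quad\theta_0=\frac D{2n_0},\quad\theta_{k+1}=\frac{\theta_k}{1+10\beta_k}.$$

Then $\beta_k\le1/40$, and

$$\Lambda_{k+1}\le5\Lambda_k,\qquad\sqrt{20n_k}\le\Lambda_k/10,\qquad\theta_k\Lambda_k\ge\epsilon D2^k/2.\tag{13}$$

Suppose that $n_k\le n\le n_{k+1}$ and $\sum\ell\le\epsilon^2n_0$ over the first $n$ rounds. Then (11) with $\alpha=\beta_k/5$ gives

$$G_j\le\frac{\Lambda_k}2+\frac1{\beta_k}\Big(\frac{50cn_k}{\ln^2n_k}+\frac{\epsilon^2n_0}2\Big)\le\Lambda_k,\tag{14}$$

because $50c\le0.32^2/2$ and $n_0\le4^{-k}n_k$.

*Step 4: epochs.* Epoch $k$ consists of rounds $n_k+1,\dots,n_{k+1}$. In it, put $V_j=D_j/\theta_k+G_j$. One of stocks 3 and 4 is the *guard* and the other is the *builder*. We maintain that at the start of the epoch

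$$V_{\rm guard}\ge2\Lambda_k,\qquad V_{\rm builder}\ge\Lambda_k/5,\qquad D_{\rm builder}/\theta_k\ge\Lambda_k/5.\tag{15}$$

This holds for $k=0$, when $V_j=n_0$ and $D_j/\theta_0=2n_0$.

Call a round *high* if $|\eta|\ge\theta_k$. In a high round both stocks get the sign $-\operatorname{sgn}\eta$. This raises $D_j/\theta_k$ by at least 1 and does not lower $V_j$.

In any other round the guard gets $+1$, which does not lower its $V$. The builder's pair $(D/\theta_k,V)$ changes by its sign times $(-\eta/\theta_k,\,1-\eta/\theta_k)$, a vector of squared length at most 5. Choose that sign so that the change has nonpositive inner product with the sum of the earlier such changes in the epoch. This sum then always has length at most $\sqrt{20n_k}\le\Lambda_k/10$.

We claim that $D_3,D_4\ge\theta_k\Lambda_k/10$ throughout the epoch. For the builder this follows from (15) and the choice of signs. For the guard we use induction on the round. If the claim held at all earlier times, then (12) and (13) give $\sum\ell\le\epsilon^2n_0$ up to the present round. So (14) applies, and $D_{\rm guard}/\theta_k=V_{\rm guard}-G_{\rm guard}\ge\Lambda_k$.

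Let $H$ be the number of high rounds in the epoch. At its end,

$$n_k\ge\Lambda_k\ge G_{\rm guard}\ge-n_k+(4n_k-H)-H,$$

so $H\ge n_k$. The builder therefore ends with $V\ge0$ and $D/\theta_k\ge n_k$. Replacing $\theta_k$ by $\theta_{k+1}$ raises its $V$ by at least $10\beta_kn_k\ge2\Lambda_{k+1}$. The guard ends with both $V$ and $D/\theta_k$ at least $\Lambda_k\ge\Lambda_{k+1}/5$, and the replacement only raises them. Exchanging the two roles restores (15).

*Step 5: contradiction.* A round changes $\ln(q_1/q_2)$ by $2|\eta|$ in absolute value, and $\ell\le\frac12$ in all epochs. The values of $b$ before and after a high round of epoch $k$ therefore sum to at least $\frac12\tanh\theta_k$. Hence $\sum b\ge\frac14n_k\tanh\theta_k$ over the first $n_{k+2}$ rounds. Inequality (11) with $\alpha=0$ now gives $\theta_k=O(k^{-2})$. On the other hand,

$$\ln\frac{\theta_0}{\theta_k}\le10\sum_{i<k}\beta_i\le\frac{3.2}{\ln5}\ln k+O(1).$$

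Since $3.2/\ln5<1.99$, this is a contradiction. □

The order in Theorem 4.5 is attained by a very slowly decreasing schedule.

**Theorem 4.6.** *Fix $N\ge2$ and $r$. With $\delta_t=1/\ln^2(t+2)$, every choice of coefficients in (1), in particular the EG formula, gives $R_T=O(T/\ln^2T)$.*

**Proof.** Let $A$ and $G$ be the arithmetic and geometric means of $\delta_1,\dots,\delta_T$, and put $E=\ln N+\sum_t\delta_t^2/(8r^2)$. Lemma 4.1 gives $\sum_t\delta_t\,\mathbf u\cdot\mathbf x^t/p_t\le TA+E$. Applying the inequality of arithmetic and geometric means to these $T$ summands yields

$$R_T\le T\ln(A/G)+E/A.$$

Since $A\ge\delta_T$ and $\sum_t\delta_t^2=O(T/\ln^4T)$, the last term is $O(T/\ln^2T)$.

Put $y_t=\ln(\delta_t/\delta_T)\ge0$. From $\ln(A/\delta_T)\le A/\delta_T-1$ we get $T\ln(A/G)\le\sum_t(e^{y_t}-1-y_t)$. The days $t\le\sqrt T$ contribute $O(\sqrt T\ln^2T)$. On the other days $y_t\le4\ln(T/t)/\ln T\le2$, so $e^{y_t}-1-y_t\le2y_t^2$. The estimate $\sum_t\ln^2(T/t)\le2T$ finishes the proof. □

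## 5. Numerical illustration

Table 3 follows one sweep in exact arithmetic, with $N=3$ and $r=\frac12$. It illustrates the mechanism and is not a test on market data.

**Table 3.** A sweep starting from weights in the ratio $64:8:1$.

| Day | Price relatives | Newly marked | Return $p$ | Weights afterwards |
|---|---|---|---|---|
| 1 | $(\frac12,1,\frac12)$ | 1, 3 | $81/146$ | $1:16:1$ |
| 2 | $(1,1,\frac12)$ | none | $35/36$ | $2:32:1$ |
| 3 | $(1,\frac12,1)$ | 2 | $19/35$ | $2:2:1$ |

On day 1, stocks 1 and 3 have the same return, but their coefficients differ by a factor of 64. Every formula strategy would have kept their weights in the ratio $64:1$.

The final weights are proportional to the cumulative returns $(\frac12,\frac12,\frac14)$, so the initial imbalance has been erased. As the first sweep of a phase, this one would fail test (4), because $\lambda_3=\ln4>1$. The loss of stock 3 would then be added to $L_3$ and would relax the next test.

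## 6. Conclusions

We have found the optimal order of regret for deterministic linear learning with an unknown horizon and no restarts, for fixed $N\ge5$ and $0<r<1$. The order is $\sqrt{T\ln T}$ when coefficients are chosen stock by stock from the interval of [3]. It is $T/\ln^2T$ when they follow a formula in the portfolio's return and the stock's return. The range of choices offered by LF(δ) thus gives a nearly quadratic improvement over EG in this setting.

SLF uses very large learning rates during sweeps, outside the range $\delta\le1$ of [3, Theorem 4.1(i)], and it ignores trading costs. We have not determined the optimal dependence on $N$ and $r$, or the optimal orders for fewer than five stocks. We also have not treated randomized strategies, or interval strategies that choose the rate after seeing the day's prices.
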